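# A short convergence proof for a Liu-Storey-type conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar et al. (2022) introduced a Liu-Storey-type conjugate gradient method, called NMLS. For an objective with a bounded level set and a Lipschitz gradient, they proved that $\liminf\|g_k\|=0$ under an Armijo-like line search, and also under the standard Wolfe line search provided a certain series diverges. We give a short, self-contained proof. In the Armijo-like case, failure of convergence would force the lengths of the search directions to tend to infinity while the ratios of consecutive lengths tend to zero. This argument needs only a continuously differentiable objective with a bounded level set. A weighted version of it shows that, for a bounded level set and a Lipschitz gradient, the series condition in the Wolfe case can be removed.

*Mathematics Subject Classification:* 65K05, 90C52, 90C26

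*Keywords:* Unconstrained optimization, Conjugate gradient method, Line search, Global convergence

## 1. Introduction

This paper simplifies the convergence analysis of the NMLS method of Abubakar et al. (2022). The method belongs to the family of nonlinear conjugate gradient (CG) methods, surveyed by Hager and Zhang (2006), for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $g=\nabla f$. The iterates are

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=0,1,\dots, \tag{2}$$

where $d_k$ is the search direction and $\alpha_k>0$ is the step length. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

Two line searches are considered. The standard Wolfe line search, with $0<\vartheta<\sigma<1$, requires

$$f(x_k+\alpha_kd_k)\le f(x_k)+\vartheta\alpha_kg_k^Td_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

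The Armijo-like line search (Grippo and Lucidi, 1997), with $\rho,\vartheta\in(0,1)$, takes for $\alpha_k$ the largest of $1,\rho,\rho^2,\dots$ that satisfies

$$f(x_k+\alpha_kd_k)\le f(x_k)-\vartheta\alpha_k^2\|d_k\|^2. \tag{5}$$

The parameter of Liu and Storey (1991), like the Polak-Ribière-Polyak (PRP) parameter, is small after a short step as long as the gradients stay away from zero. Powell (1977) used this feature to prove convergence of the PRP method with exact line searches when the steps tend to zero. Gilbert and Nocedal (1992) formalized it as their Property (∗). Zhang et al. (2006) combined it with an Armijo-like search for a descent PRP method: they bound the directions by a geometric series, and then examine the last rejected trial step. Li et al. (2022) avoided Lipschitz continuity for another PRP variant by truncating its parameter so that an angle condition holds.

Abubakar et al. (2022) modelled NMLS on the methods of Dong et al. (2015) and Aminifard and Babaie-Kafaki (2019). Their Armijo-like analysis follows the pattern of Zhang et al. (2006) and is, to our knowledge, the simplest available for NMLS. It estimates $\|d_k\|$ separately in two cases, sums a geometric series to obtain a uniform bound, and then uses the Lipschitz constant to bound $\alpha_k$ from below.

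We dispense with these steps by starting from the line search. If the gradients stay away from zero, the line search gives $\|d_k\|\to\infty$, and the definition of $d_k$ then gives $\|d_k\|/\|d_{k-1}\|\to0$. No sequence can do both. The ingredients are classical: the short-step feature described above, and the mean value theorem at a rejected step, as in Bertsekas (1999, Proposition 1.2.1). The simplification comes from combining them through this ratio.

Section 2 states the algorithm and proves both convergence theorems of Abubakar et al. (2022). Section 3, which is not needed for those proofs, removes the series condition from the Wolfe theorem. Section 4 concludes. The norm is Euclidean throughout.

## 2. Algorithm and theoretical results

Put $p_k=-g_k^Td_k$ and fix $t\ge0$. For $k\ge1$ the parameters of the method are

$$\beta_k^{LS}=\frac{g_k^Ty_{k-1}}{p_{k-1}},\qquad \gamma_k=1+\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,\beta_k^{LS}, \tag{6}$$

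$$\beta_k^{MLS}=\beta_k^{LS}-g_k^Ts_{k-1}\left(\frac{\beta_k^{LS}}{p_{k-1}}+t\,\frac{\|y_{k-1}\|^2}{p_{k-1}^4}\right). \tag{7}$$

The directions are $d_0=-g_0$ and, for $k\ge1$,

$$d_k=\begin{cases}-g_k, & \text{if } g_k^Ty_{k-1}\le0,\\ -g_k+\beta_k^{LS}d_{k-1}, & \text{if } g_k^Ty_{k-1}>0,\ g_k^Td_{k-1}\le0,\\ -\gamma_kg_k+\beta_k^{MLS}d_{k-1}, & \text{if } g_k^Ty_{k-1}>0,\ g_k^Td_{k-1}>0.\end{cases} \tag{8}$$

**Algorithm 1 (NMLS; Abubakar et al., 2022).** Choose $x_0\in\mathbb R^n$ and one of the two line searches, and set $k=0$.

- **Step 1.** If $g_k=0$, stop.
- **Step 2.** Form $d_k$ as above.
- **Step 3.** Find $\alpha_k$ by the chosen line search.
- **Step 4.** Form $x_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

We assume that the algorithm never stops, since otherwise it has found a stationary point. The theorems below imply finite termination when Step 1 uses a positive tolerance.

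**Lemma 2.1.** *For any positive step lengths,*

$$p_k\ge\|g_k\|^2\qquad(k\ge0), \tag{9}$$

$$\|d_k\|\le\|g_k\|+\big(|\beta_k^{LS}|+|\beta_k^{MLS}|\big)\|d_{k-1}\|\qquad(k\ge1). \tag{10}$$

**Proof.** We prove (9) by induction. It is an equality when $d_k=-g_k$. In the other two cases of (8), $\beta_k^{LS}>0$ because $p_{k-1}>0$. In the second case, $p_k=\|g_k\|^2-\beta_k^{LS}g_k^Td_{k-1}\ge\|g_k\|^2$. In the third case $g_k^Ts_{k-1}>0$, so $\beta_k^{MLS}\le\beta_k^{LS}$ by (7), and

$$p_k=\|g_k\|^2+\big(\beta_k^{LS}-\beta_k^{MLS}\big)g_k^Td_{k-1}\ge\|g_k\|^2. \tag{11}$$

Inequality (10) follows from (8), since $\|(\gamma_k-1)g_k\|\le|\beta_k^{LS}|\,\|d_{k-1}\|$ by the Cauchy-Schwarz inequality. □

**Remark 2.2.** By (9), all denominators in (6)–(7) are positive and $d_k$ is a descent direction. Hence (5) holds for all small steps, and steps satisfying (3)–(4) exist whenever $f$ is bounded below (Nocedal and Wright, 2006, Lemma 3.1).

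**Assumption 2.3.** The set $\mathcal H=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.4.** There is $L>0$ such that $\|g(x)-g(\bar x)\|\le L\|x-\bar x\|$ for all $x,\bar x\in\mathcal H$.

Both line searches decrease $f$. So under Assumption 2.3 the iterates lie in the compact set $\mathcal H$, the minimum $f^*$ of $f$ exists, and $x_k,g_k,s_k,y_k$ are bounded.

Each convergence proof is by contradiction. If $\liminf\|g_k\|>0$, then by (9) and the Cauchy-Schwarz inequality there is $\epsilon>0$ such that

$$\|d_k\|\ge\|g_k\|\ge\epsilon\quad\text{and}\quad p_k\ge\epsilon^2\qquad\text{for all }k. \tag{12}$$

The next two theorems carry the same numbers as in Abubakar et al. (2022). The first follows in one step from the standard inequality of Zoutendijk (1970), whose derivation we include.

**Theorem 2.5.** *Let Assumptions 2.3 and 2.4 hold, and let Algorithm 1 use the Wolfe line search. If $\sum_k\|d_k\|^{-2}=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

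**Proof.** By (4), $(1-\sigma)p_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2$. Together with (3), this gives

$$\sum_k\frac{p_k^2}{\|d_k\|^2}\le\frac{L}{1-\sigma}\sum_k\alpha_kp_k\le\frac{L\,(f(x_0)-f^*)}{\vartheta(1-\sigma)}. \tag{13}$$

Under (12), the series $\sum_k\|d_k\|^{-2}$ would therefore converge. □

We now turn to the main theorem, for which Assumption 2.4 is not required.

**Theorem 2.6.** *Let Assumption 2.3 hold, and let Algorithm 1 use the Armijo-like line search. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose (12) holds. Summing (5) gives $\vartheta\sum_k\|s_k\|^2\le f(x_0)-f^*$. Hence $s_k\to0$ and $\alpha_k\le\|s_k\|/\epsilon\to0$.

For large $k$, the trial step $\alpha_k/\rho$ was therefore rejected. By the mean value theorem, there is a point $z_k$ with $\|z_k-x_k\|\le\|s_k\|/\rho$ and $g(z_k)^Td_k>-\vartheta\rho^{-1}\|s_k\|\,\|d_k\|$. Thus

$$\epsilon^2\le-g_k^Td_k<\Big(\|g(z_k)-g_k\|+\vartheta\rho^{-1}\|s_k\|\Big)\|d_k\|.$$

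The bracket tends to zero, because $g$ is uniformly continuous on bounded sets. Hence $\|d_k\|\to\infty$.

Uniform continuity also gives $y_k\to0$. Since $p_{k-1}\ge\epsilon^2$, formulas (6) and (7) show that $\beta_k^{LS}\to0$ and $\beta_k^{MLS}\to0$. By (10),

$$\frac{\|d_k\|}{\|d_{k-1}\|}\le\frac{\|g_k\|}{\|d_{k-1}\|}+|\beta_k^{LS}|+|\beta_k^{MLS}|\longrightarrow0.$$

So $\|d_k\|$ is eventually decreasing, which contradicts $\|d_k\|\to\infty$. □

**Remark 2.7.** Theorem 2.6 is stronger than the original statement, which also assumes that $g$ is Lipschitz on a neighborhood of $\mathcal H$. For example, it covers $f(x)=\|Ax-b\|^2+\sum_i|x_i|^{3/2}$.

## 3. The Wolfe line search without the series condition

The series condition in Theorem 2.5 concerns the directions that the algorithm produces, and Abubakar et al. (2022) do not verify it. We show that it is unnecessary.

Wolfe steps need not tend to zero, so the ratio $\|d_k\|/\|d_{k-1}\|$ need not be small. Gilbert and Nocedal (1992) overcame this difficulty for nonnegative CG parameters. They observed that the normalized directions change slowly, so that too many long steps would leave the level set. We use their idea, but replace their counting of long steps by a bounded weight on $\|d_k\|$.

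**Theorem 3.1.** *Let Assumptions 2.3 and 2.4 hold, and let Algorithm 1 use the Wolfe line search. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose (12) holds, and set

$$u_k=\frac{d_k}{\|d_k\|},\qquad r_k=\frac{\|d_k\|}{\|d_{k-1}\|},\qquad b_k=\max\{\beta_k^{LS},0\}.$$

By (13), which does not use the series condition, $p_k/\|d_k\|\to0$. Hence $\|d_k\|\to\infty$. The parameters $\beta_k^{LS}$ and $\beta_k^{MLS}$ are bounded, so $r_k$ is bounded by (10). With $G=\sup_k\|g_k\|$ and $C=GL/\epsilon^2$, we have

$$b_k\le\frac{GL\|s_{k-1}\|}{p_{k-1}}\le C\|s_{k-1}\|. \tag{14}$$

We first show that

$$r_ku_k-b_ku_{k-1}\to0. \tag{15}$$

In the first two cases of (8), this vector equals $-g_k/\|d_{k-1}\|$, which tends to zero. In the third case, put $h_k=g_k^Tu_{k-1}>0$ and $\mu_k=\beta_k^{LS}-\beta_k^{MLS}$. Then

$$r_ku_k-b_ku_{k-1}=-\frac{g_k}{\|d_{k-1}\|}-b_kh_k\frac{g_k}{\|g_k\|^2}-\mu_ku_{k-1}.$$

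Since $g_k^Ts_{k-1}=h_k\|s_{k-1}\|$, formulas (7) and (14) give $b_k^2h_k/(GL)\le\mu_k\le Mh_k$ for a constant $M$. So $(b_kh_k)^2$ and $\mu_k^2$ are both at most a constant times $\mu_kh_k$. By (11), $\mu_kh_k\le r_kp_k/\|d_k\|\to0$. This proves (15).

Now define

$$W_k=\|d_k\|\exp(-Cu_k^Tx_k).$$

The exponential factor lies between two positive constants. Hence $W_k\to\infty$, the set $K=\{k:W_k\ge W_{k-1}\}$ is infinite, and $r_k$ is bounded away from zero on $K$.

Taking norms in (15) gives $r_k-b_k\to0$, and therefore $r_k(u_k-u_{k-1})\to0$. So along $K$ we have $u_k-u_{k-1}\to0$, and

$$u_k^Tx_k-u_{k-1}^Tx_{k-1}=\|s_{k-1}\|+(u_k-u_{k-1})^Tx_k=\|s_{k-1}\|+o(1).$$

Put $\tau_k=C\|s_{k-1}\|$. By (14), $r_k\le\tau_k+o(1)$. Since $\tau e^{-\tau}\le e^{-1}$ for $\tau\ge0$, we obtain along $K$

$$1\le\frac{W_k}{W_{k-1}}\le\big(\tau_k+o(1)\big)e^{-\tau_k+o(1)}\le e^{-1}+o(1),$$

a contradiction. □

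## 4. Conclusions

For a continuously differentiable objective with a bounded level set, NMLS with the Armijo-like line search satisfies $\liminf\|g_k\|=0$. The proof compares the lengths of consecutive directions, and it needs no uniform bound on the directions, no lower bound on the step lengths and no Lipschitz constant. If the gradient is also Lipschitz on the level set, a weighted comparison gives the same conclusion under the standard Wolfe line search, with no condition on the directions.
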